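# Feature Contamination by Counting Updates: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can absorb features that carry no information about the label. Zhang et al. (2024) named this effect *feature contamination* and studied it in two-layer ReLU networks trained by stochastic gradient descent (SGD). Their analysis follows activation probabilities through a Gaussian approximation. We give a short, elementary proof of all four parts of their main result. We count the updates that a neuron receives from each class. Updates of either kind push the neuron away from the opposite class, so that class soon stops contributing. From then on, nothing cancels the background features of the neuron's own class. One concentration lemma supplies the probability estimates, and the analysis of the trajectory is deterministic. The proof also gives exponentially small activation errors over an exponentially long training run, and the exact order of the out-of-distribution risk.

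## 1. Introduction

Whether a trained model survives a distribution shift depends on which features it has learned. Failures of out-of-distribution (OOD) generalization are often blamed on features that happen to correlate with the label in the in-distribution (ID) data. Zhang et al. (2024) identified another cause. In their model, ReLU neurons accumulate *background* features that are independent of the label and orthogonal to the predictive *core* features. A shift of the background then raises the loss.

The only earlier proof of this result that we know is the original one. It uses eighteen lemmas and six quoted probability inequalities, and it has two delicate points. (i) It estimates activation probabilities by the Berry–Esseen theorem. The lemma doing so (their Lemma B.1) assumes that all feature coordinates of a weight vector have comparable size, which fails at Gaussian initialization. (ii) It derives the OOD risk from a drop in the network's output. For the hinge loss, this step also needs a bound on how far the ID margin exceeds one.

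Related dynamics are well understood on fixed training sets. Phuong and Lampert (2021) studied *orthogonally separable* data, on which $yy'\langle x,x'\rangle$ is positive for pairs of examples. Min et al. (2024) showed that gradient flow on such data traps neurons in regions where they respond to a single class. George et al. (2023) analyzed hinge-loss training by counting two kinds of updates. We adapt these ideas to online SGD with weight decay and use no theorem from those papers.

### 1.1. Our Results and Implications

We prove Theorems 4.1–4.4 of Zhang et al. (2024) from one probabilistic lemma and four short deterministic lemmas. The central statement, on learned features, needs only two of the four. We make no additional assumption. In particular, the step size may be arbitrarily small.

One quantifier needs comment. Their Theorem 4.1 concerns every iteration $t\ge T_0$ of training, and their proofs treat runs of length $\widetilde O(m/(\eta d_0))$, in the notation of Section 2. We cover all runs of length up to $e^{\sqrt{d_0}}m/\eta$. We also show that the statement is false if the length of the run is unrestricted (Proposition D.1).

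## 2. The Theoretical Model

**Notation.** We write $n=d_0$ for the number of features and take $n$ sufficiently large. Asymptotic estimates are uniform over neurons, iterations and step sizes. "W.h.p." means with probability $1-n^{-\omega(1)}$, and $a=a'\pm r$ means $|a-a'|\le r$.

### 2.1. Problem Setup

Let $\boldsymbol m_1,\dots,\boldsymbol m_n\in\mathbb R^d$ be orthonormal, with $\Omega(n^{2.01})\le d\le\mathsf{poly}(n)$. Partition $[n]$ into $\mathcal S_{\rm core}$ and $\mathcal S_{\rm bg}$, where $|\mathcal S_{\rm bg}|=\Theta(n/\log n)$.

**Definition 2.1 (Data; Zhang et al., 2024).** Draw a uniform label $y\in\{-1,1\}$ and coefficients $z_1,\dots,z_n$, all independently, and set
$$x=\sum_{j\in\mathcal S_{\rm core}}yz_j\boldsymbol m_j+\sum_{j\in\mathcal S_{\rm bg}}z_j\boldsymbol m_j .$$
Under $\mathcal D_{\rm train}$, each $z_j$ lies in $[0,1]$ and has mean $\mu_j=\Theta(1)$. Under a test distribution, the core coefficients keep their laws, while the background coefficients lie in $[-1,0]$ and have means $-\Theta(1)$.

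The original definition also constrains variances and higher moments. We will not need those constraints.

The risk of a model $h$ is $\mathcal R_{\mathcal D}(h)=\mathbb E_{\mathcal D}\max\{1-yh(x),0\}$. The OOD risk $\mathcal R_{\rm OOD}(h)$ is the worst risk over a family $\mathbb D$ consisting of $\mathcal D_{\rm train}$ and one or more test distributions.

### 2.2. Model and Training

The network is
$$h(x)=\frac1m\sum_{k\in[m]}s_k\,\mathsf{ReLU}(\langle w_k,x\rangle),\qquad \Omega(n)\le m\le O(d).$$
The signs $s_k\in\{-1,1\}$ are uniform and stay fixed. The initial weights are $w_k^{(0)}\sim\mathsf N(0,I_d/d)$. All these draws are independent. Neuron $k$ *fires* on $x$ if $\langle w_k,x\rangle\ge0$.

SGD minimizes the hinge loss plus $\frac\lambda2\sum_k\|w_k\|_2^2$, with step size $\eta$ and a fresh batch of $N$ examples at each step. We assume
$$0\le\lambda=O(n/m^{1.01}),\qquad 0<\eta\le m/\sqrt d,\qquad d\le N\le\mathsf{poly}(d).$$
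This includes the original range, in which $\eta\le1/\mathsf{poly}(n)$ and $N=\mathsf{poly}(d)$ for sufficiently large polynomials. We follow training up to $T=\lfloor e^{\sqrt n}m/\eta\rfloor$, which covers every shorter run.

## 3. Main Theoretical Results

**Technical challenges.** The examples that update a neuron depend on its current weights. Through the loss, they also depend on all other neurons. Moreover, $\eta$ has no lower bound, so a union bound over all training examples is unavailable.

**Our approach.** We do not compute the expected gradient. Whichever examples are selected, the learned part of $w_k$ is a nonnegative combination of vectors $s_kyx$. Let $A_k$ be the total coefficient of the examples with $y=s_k$, and let $B_k$ be that of the others.

Core features outnumber background features. Hence both kinds of update raise the pre-activation on class $s_k$ and lower it on class $-s_k$. Once $A_k+B_k$ exceeds the scale of the initialization, the neuron stops firing on class $-s_k$. So $B_k$ stays negligible for *every* neuron, and $w_k$ acts like $A_k$ times the mean of its own class, background included.

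The four statements below correspond, in order, to Theorems 4.1–4.4 of Zhang et al. (2024). The times $T_0,T_1,T_2$ are deterministic. All proofs are in the appendix.

***1. Many neurons respond to one class only.***

**Theorem 3.1 (Activation asymmetry).** *There is $T_0=\Theta\big(\frac{m\log n}{\eta\sqrt d}\big)$ such that the following holds w.h.p. For each $y\in\{-1,1\}$ there is a set $\mathcal N_y$ of at least $m/10$ neurons such that, for all $k\in\mathcal N_y$ and $T_0\le t\le T$,*
$$\Pr_{\mathcal D_{\rm train}}\big[\langle w_k^{(t)},x\rangle\ge0\mid\text{label }y\big]\ge1-e^{-\sqrt n},\qquad \Pr_{\mathcal D_{\rm train}}\big[\langle w_k^{(t)},x\rangle\ge0\mid\text{label }-y\big]\le e^{-\sqrt n}.$$

The original bounds are $1-O(n^{-1/2})$ and $o(1)$.

***2. These neurons learn the background along with the core.***

**Theorem 3.2 (Learned features).** *There is $T_1=\Theta\big(\frac m{\eta n}\big)$ such that w.h.p., for each $y$ and all $k\in\mathcal N_y$,*
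$$\sum_{j\in\mathcal S_{\rm core}}\mu_j\langle w_k^{(T_1)},\boldsymbol m_j\rangle=y\cdot\Theta(1),\qquad \sum_{j\in\mathcal S_{\rm bg}}\mu_j\langle w_k^{(T_1)},\boldsymbol m_j\rangle=\Theta\Big(\frac1{\log n}\Big).$$

***3. A background shift removes part of the margin.*** The hinge loss stops the growth of the margin near one. A $\Theta(1/\log n)$ share of that margin comes from the background.

**Theorem 3.3 (ID and OOD risks).** *There is $T_2=\Theta\big(\frac m{\eta n}\big)$ such that w.h.p., for all $T_2\le t\le T$,*
$$\mathcal R_{\mathcal D_{\rm train}}(h^{(t)})=O(n^{-0.004}),\qquad \mathcal R_{\rm OOD}(h^{(t)})=\Theta\Big(\frac1{\log n}\Big).$$

In both theorems, $\Theta(1/\log n)$ makes the original $\widetilde\Theta(1)$ explicit.

***4. Without the ReLU, the background updates cancel.***

**Theorem 3.4 (Linear networks).** *Replace $\mathsf{ReLU}$ by the identity and keep the same $T_1$. Then w.h.p. $|\langle w_k^{(T_1)},\boldsymbol m_j\rangle|\le2\log n/\sqrt d$ for all $k\in[m]$ and $j\in\mathcal S_{\rm bg}$.*

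## 4. Conclusion

**Takeaway 1: Two quantities limit their own growth.** The count $B_k$ stops growing when the ReLU switches off, and the margin stops growing when the hinge loss switches off. The first fact gives feature contamination. The second turns it into OOD risk.

**Takeaway 2: In this regime, the OOD failure is a loss of margin.** The OOD hinge risk exceeds the ID risk by a polynomial factor. The OOD classification error nevertheless remains exponentially small (see the remark in Section B.3).

### 4.1. Limitations and Future Work

The argument needs the mean of the core features to dominate that of the background. It does not address a dominant background or a trainable output layer. Both lie outside the original theorems as well.

---

# Appendix: Proofs of Theoretical Results

- Section A defines the update counts and proves the concentration lemma.
- Section B proves Theorems 3.1–3.3.
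- Section C proves Theorem 3.4.
- Section D explains the finite horizon and records our debts to earlier work. The four proofs do not depend on it.

Besides Markov's inequality, we quote two standard bounds. A standard Gaussian $Z$ satisfies $\Pr[|Z|\ge u]\le2e^{-u^2/2}$. A sum $S$ of $r$ independent variables, each confined to an interval of length $L$, satisfies $\Pr[|S-\mathbb ES|\ge u]\le2e^{-2u^2/(rL^2)}$ (Hoeffding, 1963).

## A. Preliminaries

### A.1. Coordinates and Gradient Calculations

Only the projection of $w_k$ onto the span of the features matters. We therefore work in $\mathbb R^n$, with the $\boldsymbol m_j$ as the standard basis. All inputs lie in $[-1,1]^n$. Put
$$c=\sum_{j\in\mathcal S_{\rm core}}\mu_j\boldsymbol m_j,\qquad b=\sum_{j\in\mathcal S_{\rm bg}}\mu_j\boldsymbol m_j,$$
so that class $y$ has training mean $yc+b$. Write
$$Q_c=\|c\|_2^2=\Theta(n),\qquad Q_b=\|b\|_2^2=\Theta(n/\log n),\qquad Q=Q_c+Q_b\le n.$$
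We use the abbreviations
$$\gamma=\frac\eta m,\quad \kappa=m\lambda,\quad \rho=1-\gamma\kappa,\quad \varepsilon=\frac{\log n}{\sqrt d},\quad \theta=\frac{5n\varepsilon}Q,\quad \delta=n^{-0.004}.$$
The assumptions of Section 2 give
$$\gamma\le\varepsilon\le\theta=\Theta(\varepsilon),\qquad \kappa=o(n),\qquad n\theta+n^{-1/4}=o(\delta),\qquad 1-\delta\le\rho\le1. \tag{1}$$
The three times are
$$T_0=\lceil40\theta/\gamma\rceil,\qquad T_1=\lfloor1/(2\gamma n)\rfloor,\qquad T_2=\lceil400/(\gamma Q)\rceil .$$
They have the orders claimed in Section 3, with $T_0=o(T_1)$ and $T_1\le T_2\le T$.

An example $(x,y)$ in batch $t$ *updates* neuron $k$ if $yh^{(t)}(x)\le1$ and $k$ fires on $x$. The SGD step is
$$w_k^{(t+1)}=\rho w_k^{(t)}+\gamma G_k^{(t)},\qquad G_k^{(t)}=\frac1N\sum_{(x,y)\text{ updating }k}s_kyx. \tag{2}$$
Suppose that $\|w_k^{(0)}\|_\infty\le\varepsilon$ for all $k$. Since $\|G_k^{(t)}\|_\infty\le1$, induction gives
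$$\|w_k^{(t)}\|_\infty\le\varepsilon+\gamma t,\qquad \kappa\|w_k^{(t)}\|_\infty\le1. \tag{3}$$
Consequently, for $t\le T_1$ and every input $x$,
$$|h^{(t)}(x)|\le n\varepsilon+\tfrac12<1,\qquad \rho^t\ge1-\gamma\kappa T_1\ge\tfrac12. \tag{4}$$

### A.2. Neuron Characterization and Update Counts

**Definition A.1 (Favorable neurons).** Let $E_k$ be the set of examples $(x,y)$ with $y=s_k$ and $\langle w_k^{(0)},x\rangle\ge1/d$. Define
$$\mathcal N_y=\{k:\ s_k=y,\ \mathcal D_{\rm train}(E_k)\ge1/8\}.$$

**Definition A.2 (Typical examples, good steps and counts).** Start from $v_k=0$ and $A_k=B_k=0$, and proceed recursively in $t$.

- An example $(x,y)$ is *typical at time $t$* if
$$|\langle u,x-yc-b\rangle|\le n^{3/4}\|u\|_\infty\quad\text{for all }u\in\{c,b,v_1^{(t)},\dots,v_m^{(t)}\}.$$
- Step $t$ is *good* if all its examples are typical and, for each $k\in\mathcal N_1\cup\mathcal N_{-1}$, at least $N/10$ of them lie in $E_k$. Otherwise it is *bad*.
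- At a good step, let $p_kN$ and $q_kN$ be the numbers of examples that update $k$ and have labels $s_k$ and $-s_k$, respectively. Set
$$v_k\leftarrow\rho v_k+\gamma G_k,\qquad A_k\leftarrow\rho A_k+\gamma p_k,\qquad B_k\leftarrow\rho B_k+\gamma q_k.$$
At a bad step, leave these three quantities unchanged.

This is only bookkeeping: the weights follow (2) at every step. We omit time superscripts when they are clear. Unrolling the recursion gives
$$v_k=\sum_i\alpha_is_ky_ix_i,\qquad \|v_k\|_\infty\le A_k+B_k\le\gamma t. \tag{5}$$
Here each $(x_i,y_i)$ was typical when it was drawn. The coefficients $\alpha_i\ge0$ sum to $A_k$ over the examples with $y_i=s_k$, and to $B_k$ over the others.

The vectors $v_k^{(t)}$ are determined before batch $t$ is drawn. So, conditionally on the past and on its label, a fresh training example satisfies, by Hoeffding's inequality,
$$\Pr[\text{not typical at time }t]\le2(m+2)e^{-2\sqrt n}\le e^{-\sqrt n}. \tag{6}$$

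### A.3. Properties of the Initialization and the Batches

**Lemma A.3 (Concentration).** *W.h.p. the following all hold:*

*(a) $\|w_k^{(0)}\|_\infty\le\varepsilon$ for every $k$.*

*(b) $|\mathcal N_y|\ge m/10$ for both labels $y$.*

*(c) At most $1/(\gamma d^2)$ of the first $T$ steps are bad.*

*Proof.* (a) The failure probability is at most $2mn\,e^{-(\log n)^2/2}$.

(b) The sum $\|x\|_2^2=\sum_jz_j^2$ has mean at least $Q$. By Hoeffding's inequality, $\|x\|_2\ge1$ with probability $1-o(1)$. For each such $x$, the centered Gaussian $\langle w_k^{(0)},x\rangle$ has variance at least $1/d$, so it exceeds $1/d$ with probability $1/2-o(1)$.

Hence $\pi=\Pr_{x\mid y}[\langle w_k^{(0)},x\rangle\ge1/d]$ has mean $1/2-o(1)$ over the initialization. Since $\mathbb E\pi\le1/4+\Pr[\pi\ge1/4]$, we get $\Pr[\pi\ge1/4]\ge1/4-o(1)$. Taking the sign $s_k$ into account, the neurons belong to $\mathcal N_y$ independently, each with probability at least $1/8-o(1)$. Hoeffding's inequality gives (b).

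(c) By (6) and Hoeffding's inequality, a step is bad with conditional probability at most
$$2N(m+2)e^{-2\sqrt n}+2me^{-N/800}\le\mathsf{poly}(n)e^{-2\sqrt n}.$$
As $\gamma T\le e^{\sqrt n}$, Markov's inequality shows that (c) fails with probability at most $\mathsf{poly}(n)e^{-\sqrt n}$. ∎

Until the end of Section B, we work on this event and take $t\le T$. Let $g$ be the number of good steps before time $t$. By (c), $g\ge t/2$ whenever $t\ge T_0$. We also have
$$w_k^{(t)}=\rho^gw_k^{(0)}+v_k^{(t)}+\xi_k^{(t)},\qquad \|\xi_k^{(t)}\|_\infty\le2/d^2. \tag{7}$$
Indeed, a good step multiplies the remainder $\xi_k$ by $\rho$. A bad step adds $\gamma(G_k-\kappa w_k)$ to it, and this vector has sup norm at most $2\gamma$ by (3). In particular,
$$\|w_k-v_k\|_\infty\le2\varepsilon,\qquad |\langle w_k-v_k,x\rangle|\le2n\varepsilon\quad\text{for all }x\in[-1,1]^n. \tag{8}$$

## B. Activation Asymmetry, Learned Features and Risks: Proofs of Theorems 3.1–3.3

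The first lemma contains the main idea.

**Lemma B.1 (Updates from the opposite class stop).** *For every neuron $k$ and every typical example $(x,y)$:*

*(a) $s_ky\langle v_k,x\rangle\ge(A_k+B_k)Q/2$.*

*(b) If $A_k+B_k\ge\theta$, then $k$ fires on $x$ if and only if $y=s_k$.*

*(c) $B_k\le2\theta$.*

*(d) Up to errors $o(\delta)(1+QA_k)$, we have $\langle w_k,s_kc\rangle=A_kQ_c$ and $\langle w_k,b\rangle=A_kQ_b$, and also $\langle w_k,x\rangle=A_kQ$ if $y=s_k$.*

*Proof.* Each example in (5) satisfies $\langle x_i,y_ic\rangle=Q_c\pm n^{3/4}$ and $\langle x_i,b\rangle=Q_b\pm n^{3/4}$. Summing gives
$$\begin{aligned}\langle v_k,s_kc\rangle&=(A_k+B_k)Q_c\pm n^{3/4}(A_k+B_k),\\ \langle v_k,b\rangle&=(A_k-B_k)Q_b\pm n^{3/4}(A_k+B_k).\end{aligned} \tag{9}$$
Typicality of $(x,y)$, applied with $u=v_k$, then gives
$$\langle v_k,x\rangle=s_ky(A_k+B_k)Q_c+(A_k-B_k)Q_b\pm3n^{3/4}(A_k+B_k). \tag{10}$$
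Part (a) follows because $Q_c-Q_b-3n^{3/4}\ge Q/2$. Part (b) follows from (a) and (8), because $\theta Q/2>2n\varepsilon$.

By (b), $B_k$ can increase only at a step that starts with $B_k<\theta$. It then increases by at most $\gamma\le\theta$. This proves (c).

Finally, insert (c) and (8) into (9) and (10). The errors in (d) are $O(n^{3/4}A_k+n\theta)$, which is $o(\delta)(1+QA_k)$ by (1). ∎

**Lemma B.2 (Initial growth).** *If $k\in\mathcal N_y$ and $T_0\le t\le T_1$, then $A_k^{(t)}\ge\gamma t/40$.*

*Proof.* Consider a good step before time $t$, and an example of its batch that lies in $E_k$. By (7), (4) and Lemma B.1(a),
$$\langle w_k,x\rangle\ge\frac1{2d}+0-\frac{2n}{d^2}>0.$$
Also $yh(x)<1$ by (4), so the example updates $k$. Thus each of at least $t/2$ good steps adds at least $\gamma/10$ to $A_k$. By (4), at least half of each addition survives the weight decay. ∎

These two lemmas already give Theorem 3.2. To follow training past $T_1$, define
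$$H_y=\frac Qm\sum_{k:\,s_k=y}A_k .$$

**Lemma B.3 (The margin does not overshoot).** *At all times, $H_y\le1+2\delta$, and every typical example $(x,y)$ satisfies $yh(x)=H_y\pm\delta$.*

*Proof.* Let $(x,y)$ be typical. If $s_k=-y$, then $\mathsf{ReLU}(\langle w_k,x\rangle)\le2n\varepsilon$ by Lemma B.1(a) and (8). If $s_k=y$, then $\mathsf{ReLU}(\langle w_k,x\rangle)=QA_k\pm o(\delta)(1+QA_k)$ by Lemma B.1(d), since $QA_k\ge0$. Summing over neurons gives
$$yh(x)=H_y\pm\tfrac\delta3(1+H_y). \tag{11}$$
If $H_y>1+\delta$, every typical example of class $y$ therefore has $yh(x)>1$. Such an example updates no neuron, so $H_y$ cannot increase. Any single step increases $H_y$ by at most $\gamma Q\le\delta$. Hence $H_y\le1+2\delta$ throughout, and the error in (11) is at most $\delta$. ∎

**Lemma B.4 (Persistence).** *(a) For $t\ge T_0$, every $k\in\mathcal N_y$ has $A_k\ge\theta$. (b) For $t\ge T_2$, we have $H_y\ge1-2\delta$.*

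*Proof.* Bad steps change none of these quantities. At a good step, Lemmas B.1(b) and B.3 show that, for $k\in\mathcal N_y$,
$$A_k\ge\theta\ \text{ and }\ H_y\le1-\delta\quad\Longrightarrow\quad p_k\ge1/10, \tag{12}$$
because every example of class $y$ in the batch then updates $k$.

(a) Fix $k\in\mathcal N_y$. We prove by induction that
$$A_k\ge\theta\qquad\text{and}\qquad A_l\le40A_k\ \text{ for all }l\text{ with }s_l=y.$$
Both hold at $T_0$ by Lemma B.2 and (5). Suppose that they hold before a good step. Neuron $k$ fires on all examples of class $y$ in the batch, so $p_l\le p_k$ and the second inequality persists.

For the first, if $A_k\ge2\theta$ then $\rho A_k\ge\theta$. Otherwise $H_y\le40QA_k=o(1)$. Then (12) shows that $A_k$ changes by at least $\gamma(1/10-2\kappa\theta)>0$.

(b) Consider a good step from time $T_0$ on. If $H_y\le1-\delta$, then by (a), (12) and $|\mathcal N_y|\ge m/10$, the step increases $H_y$ by at least
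$$\gamma(Q/100-\kappa)\ge\gamma Q/200.$$
If $H_y>1-\delta$, the new value is at least $\rho(1-\delta)\ge1-2\delta$.

Between $T_0$ and $T_2$ there are at least $T_2-T_0-1/(\gamma d^2)\ge200/(\gamma Q)$ good steps. So $H_y$ exceeds $1-\delta$ at some time in $[T_0,T_2]$, and afterwards it stays at least $1-2\delta$. ∎

### B.1. Proof of Theorem 3.1

Let $k\in\mathcal N_y$ and $T_0\le t\le T$. By Lemmas B.4(a) and B.1(b), neuron $k$ fires on a typical example exactly when its label is $y$. The probability bounds follow from (6), and the size of $\mathcal N_y$ from Lemma A.3(b). ∎

### B.2. Proof of Theorem 3.2

Let $k\in\mathcal N_y$. By Lemma B.2 and (5), $\gamma T_1/40\le A_k^{(T_1)}\le\gamma T_1$, so $A_k^{(T_1)}=\Theta(1/n)$. Lemma B.1(d) now gives
$$\langle w_k^{(T_1)},yc\rangle=A_kQ_c+o(\delta)=\Theta(1),\qquad \langle w_k^{(T_1)},b\rangle=A_kQ_b+o(\delta)=\Theta(1/\log n).$$
By the definitions of $c$ and $b$, these are the two claims. ∎

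### B.3. Proof of Theorem 3.3

Fix $T_2\le t\le T$. By (5), (8) and Lemmas B.1(c) and B.3,
$$\frac1m\sum_k\|w_k\|_\infty\le\frac{H_1+H_{-1}}Q+4\theta=O(1/n).$$
Thus $h$ is $O(1/n)$-Lipschitz in the $\ell^1$ norm. Since $h(0)=0$, we have $|h|=O(1)$ on $[-1,1]^n$.

**Part 1: the ID risk.** By Lemmas B.3 and B.4(b), typical examples satisfy $yh(x)\ge1-3\delta$. With (6), this gives $\mathcal R_{\mathcal D_{\rm train}}(h)\le3\delta+O(e^{-\sqrt n})$.

**Part 2: the upper bound on the OOD risk.** Couple a test example with a training example that has the same label and core coordinates. Their $\ell^1$ distance is at most $2|\mathcal S_{\rm bg}|$, so their outputs differ by $O(1/\log n)$. By Part 1, every test risk is $O(1/\log n)$.

**Part 3: the lower bound on the OOD risk.** Split a test input of class $y$ into its core and background parts, $x=x_c+x_b$. Let $s_k=y$. By (5), the core coordinates of $yv_k$ are nonnegative, and the background coordinates of $v_k$ are at least $-B_k$. The coordinates of $yx_c$ are nonnegative, and those of $x_b$ lie in $[-1,0]$. Hence
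$$\langle v_k,x_c\rangle\ge0,\qquad \langle v_k,x_b\rangle\le nB_k\le2n\theta.$$
With (8), this gives $\mathsf{ReLU}(\langle w_k,x\rangle)\le\langle v_k,x_c\rangle+o(\delta)$.

Neurons with $s_k=-y$ contribute at most zero to $yh(x)$. Since $\mathbb E[x_c\mid y]=yc$, equation (9) and Lemmas B.1(c) and B.3 yield
$$\mathbb E[yh(x)\mid y]\le\frac1m\sum_{k:\,s_k=y}\langle v_k,yc\rangle+o(\delta)=H_y\frac{Q_c}Q+o(\delta)\le\frac{Q_c}Q+3\delta.$$
The test risk is therefore at least $1-\mathbb E[yh(x)]\ge Q_b/Q-3\delta=\Omega(1/\log n)$. ∎

**Remark.** In Part 2, whenever the training example is typical, the coupled test example has margin at least $1-O(1/\log n)>0$. So the test classification error is at most $e^{-\sqrt n}$. Also, if $\mathbb D$ is enlarged by arbitrary distributions with inputs in $[-1,1]^n$, Part 3 and the bound $|h|=O(1)$ still give $\mathcal R_{\rm OOD}=\widetilde\Theta(1)$.

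## C. Linear Networks: Proof of Theorem 3.4

Condition on an initialization satisfying Lemma A.3(a). For the linear network, (2) holds with the firing condition removed, and (3) and (4) are unchanged. Before time $T_1$, every example therefore updates every neuron. For $j\in\mathcal S_{\rm bg}$,
$$\langle w_k^{(T_1)},\boldsymbol m_j\rangle=\rho^{T_1}\langle w_k^{(0)},\boldsymbol m_j\rangle+s_k\sum_{t<T_1}\sum_{i\in[N]}\frac\gamma N\rho^{T_1-1-t}\,y_i^{(t)}z_{ij}^{(t)}.$$
The first term has absolute value at most $\varepsilon$. The $NT_1$ terms of the double sum are independent, have mean zero, and lie in $[-\gamma/N,\gamma/N]$. By Hoeffding's inequality, the sum exceeds $\varepsilon$ in absolute value with probability at most
$$2\exp\Big(-\frac{N\varepsilon^2}{2\gamma^2T_1}\Big)\le2e^{-(\log n)^2/2},$$
where we used $N\ge d$ and $\gamma^2T_1\le1$. The sum does not depend on $k$, so a union bound over $j$ finishes the proof. ∎

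## D. Further Discussion

### D.1. A Finite Horizon Is Necessary

The next example shows that activation asymmetry cannot hold for unrestricted $t$. This is so whether "with high probability" comes before or after "for every $t$".

Take $m=n$, $\lambda=1/m$ and $N$ even. Fix one $j\in\mathcal S_{\rm bg}$. Let $z_j$ be uniform on $\{\frac14,\frac12,\frac34\}$, and let all other training coefficients be uniform on $\{0,\frac12,1\}$. This meets all assumptions of Zhang et al. (2024). Call a neuron *asymmetric* if it fires with probability above $1/2$ on class $1$ and below $1/2$ on class $-1$.

**Proposition D.1.** *In this example, for every initialization satisfying Lemma A.3(a), there is almost surely a time after which no neuron is asymmetric.*

*Proof.* Here $\kappa=1$, so $\rho<1$, and (3) gives $\|w_k\|_\infty\le1$ at all times. Call a batch *idle* if it has $N/2$ copies each of $(\boldsymbol m_j/2,1)$ and $(\boldsymbol m_j/2,-1)$. Since $|h(\boldsymbol m_j/2)|\le1/2$, the updates in such a batch cancel, and the step only multiplies the weights by $\rho$.

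Choose $L$ with $\rho^L\le\gamma/(10n)$, and let $\mathbf 1$ be the all-ones vector. The following sequence of batches has a fixed positive probability:

1. $L$ idle batches;
2. a batch of copies of $(\mathbf 1/2,1)$;
3. $L$ idle batches;
4. a batch of copies of $(\boldsymbol m_j/2,-1)$.

Before stages 2 and 4, all weights have sup norm at most $\gamma/(10n)$, so $|h|<1$.

Suppose that neuron $k$ is asymmetric when the sequence starts. On class $1$, the inputs $x$ and $\mathbf 1-x$ have the same law, so $k$ fires on both for some $x$. Hence $\langle w_k,\mathbf 1\rangle\ge0$. Stage 2 therefore updates $k$, after which all its coordinates have sign $s_k$.

If $s_k=-1$, its core coordinates stay negative forever by (2). It then always fires at least as often on class $-1$ as on class $1$.

If $s_k=1$, stage 4 updates it too, leaving $w_k=-\gamma\boldsymbol m_j/2+r$ with $\|r\|_\infty\le\gamma/(10n)$. Every training input now has $\langle w_k,x\rangle\le-\gamma/8+\gamma/10<0$. Later steps only rescale $w_k$, so the neuron never fires again.

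Thus, whenever a neuron is asymmetric, it loses this property permanently within $2L+2$ steps with conditional probability bounded away from zero. Almost surely, each of the $m$ neurons is asymmetric only finitely often. ∎

### D.2. More Discussion of Related Work

The model, the four statements and the explanation of contamination by activation asymmetry are due to Zhang et al. (2024). We also follow them in tracking a constant fraction of favorably initialized neurons.

Counting updates goes back to the perceptron analysis of Novikoff (1962), which Brutzkus et al. (2018) extended to two-layer networks. The closest precedent for our pair of counts is George et al. (2023), who count clean and corrupted updates on a fixed sample. Cao et al. (2022) and Kou et al. (2023) likewise write weights as the initialization plus a combination of data. The latter also use the persistence of initial activations, as we do in Lemma B.2. Parts (a) and (b) of Lemma B.1 are a distributional counterpart of the behavior on orthogonally separable data described by Phuong and Lampert (2021) and Min et al. (2024).

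Our contribution is to reduce feature contamination to this kind of counting. Freezing the counts at bad steps accommodates arbitrarily small step sizes, and Lemmas B.3 and B.4 carry the argument through the saturation of the loss under weight decay.
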